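# A CONSISTENCY CRITERION FOR NEWTON'S METHOD ON INVERSE EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We study the following problem. Matrices $A_0,\ldots,A_n$ of order $n$ and numbers $\lambda_1^*,\ldots,\lambda_n^*$ are prescribed, and a vector $c$ is sought for which these numbers are the eigenvalues of

$$A(c)=A_0+c_1A_1+\cdots+c_nA_n. \tag{1.1}$$

Unless we say otherwise, the matrices are real and symmetric and $c$ is real. Method I is Newton's method for the equations $f_i(c)=\lambda_i(c)-\lambda_i^*=0$. We write $J$ for the Jacobian of $f$, $c^*$ for a solution, and $e=c-c^*$.

When $A(c^*)$ has multiple eigenvalues, $J(c^*)$ need not exist. Nocedal and Overton (1983) formed a matrix $J_u(0)$ from analytic eigenvectors along each ray $c^*+\alpha u$. Their Theorem 2 asserts local Q-quadratic convergence if the iteration is well defined and

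$$\sup_{\|u\|=1}\|J_u(0)^{-1}\|<\infty. \tag{1.2}$$

Friedland, Nocedal and Overton (1987) and Sun and Sun (2002) obtained quadratic convergence from the estimate

$$\|J(c)e-f(c)\|=O(\|e\|^2) \tag{1.3}$$

and a bound on the inverse Jacobians. The bound is either assumed along the iterates or deduced from Sun and Sun's condition

$$\text{every limit of } J(c) \text{ as } c\to c^* \text{ is nonsingular,} \tag{1.4}$$

the limits being taken through points with distinct eigenvalues. Other iterations for multiple eigenvalues are treated by Friedland, Nocedal and Overton (1987), Shen, Li and Yao (2016) and Aishima (2018).

We leave Method I unchanged and ask when the new error is $O(\|e\|^2)$ throughout a neighborhood of $c^*$, wherever the step is defined. We show that nonsingularity can largely be replaced by the requirement that the linear system for the Newton step be *consistent*.

* In the real symmetric case two conditions are necessary: consistency near $c^*$, and nonsingularity of $J_u(0)$ for *one* direction $u$ that splits the eigenvalues to first order. They are sufficient if $J^{-1}$ is bounded near certain exceptional directions (Theorem 2). This includes every problem satisfying (1.4).
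* For any multiplicities with at least two distinct prescribed values, there are no exceptional directions unless the first order data lie in a proper algebraic set (Theorem 3). Outside that set, consistency is necessary and sufficient.
* For arbitrary complex matrices and complex $c$, we give a necessary and sufficient condition at every isolated solution. If $A(c^*)$ is diagonalizable, consistency alone implies local convergence (Theorem 1).

Section 5 gives a class of problems on which the method converges quadratically although (1.2) and (1.4) fail. It also shows that (1.2) is not sufficient for the quadratic estimate.

Several of our tools come from other settings. Newton vector fields that extend across the singular set were studied by Riaza and Zufiria (1999). The leading form of a Jacobian determinant was used at singular roots by Griewank (1980). The lifting of vector fields tangent to a discriminant, and the passage from an Euler field to homogeneous coordinates, are familiar in singularity theory; see Arnold (1976) and Saito (1971).

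## 2. Formulation of the Method

This section applies to both the real symmetric and the complex case. We regard all functions as functions of $e$, defined near $0$. Norms are Euclidean and $K$ denotes various constants.

Let $\theta_1,\ldots,\theta_p$ be the distinct prescribed values, let $I_j=\{i:\lambda_i^*=\theta_j\}$, and let $m_j=|I_j|$. Exactly $m_j$ eigenvalues of $A(c)$ lie near $\theta_j$, and we number them by $I_j$. Their order within $I_j$ does not affect the iteration.

Call $c$ *simple* if $A(c)$ has distinct eigenvalues, so that $J(c)$ exists. Call it *regular* if in addition $J(c)$ is nonsingular. We assume that there are regular points arbitrarily near $c^*$, since otherwise the method cannot be started there.

**Method I.** Given $c^0$, repeat for $k=0,1,\ldots$

1. Compute $f(c^k)$, and stop if it is zero.
2. Form $J(c^k)$ and solve $J(c^k)(c^{k+1}-c^k)=-f(c^k)$.

At a regular point put
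$$X=J^{-1}f,\qquad N=e-X,$$
so that $N$ is the error after one step. We compare three properties, each required in some neighborhood of $c^*$.

**(C)** The system $Jd=-f$ has a solution $d$ at every simple point.

**(B)** $X$ is bounded on the regular points.

**(Q)** $\|N\|\le K\|e\|^2$ at every regular point.

Property (Q) gives the conclusion of Nocedal and Overton's theorem: every well defined sequence of iterates starting near $c^*$ converges to it Q-quadratically.

To remove the nonsmoothness we introduce the power sums

$$g_{jk}=\frac1k\sum_{i\in I_j}f_i^k=\frac1k\operatorname{tr}\big[(A(c)-\theta_jI)^kP_j\big],\qquad 1\le k\le m_j, \tag{2.1}$$

where $P_j$ is the spectral projector for the eigenvalues near $\theta_j$. Since $P_j$ is analytic, these $n$ functions form an analytic map $g$. They determine the $f_i$ up to their order in each $I_j$.

Let $E$ be the diagonal matrix with entry $k$ in position $(j,k)$. Let $V$ be the block diagonal matrix whose $j$-th block is the Vandermonde matrix $(f_i^{k-1})$, with rows $k$ and columns $i\in I_j$. At simple points $V$ is nonsingular and

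$$Dg=VJ,\qquad Eg=Vf. \tag{2.2}$$

Hence at regular points

$$Dg\,X=Eg. \tag{2.3}$$

Thus Method I is a version of Schröder's iteration for a multiple root, applied to $g$.

Put $\Delta=\det Dg$. The regular points are those at which the analytic function $\Delta\,(\det V)^2$ is nonzero, so they are dense. It follows that

$$\text{(Q)}\Rightarrow\text{(B)}\Rightarrow\text{(C)}. \tag{2.4}$$

For the second implication, approach a simple point by regular points and take a convergent subsequence of the vectors $X$.

## 3. Convergence of Method I when the matrices are complex

In this section the $A_i$ are arbitrary complex matrices, and (C), (B) and (Q) refer to neighborhoods in $\mathbb C^n$. The eigenvalues need not be Lipschitz continuous and (1.3) is not available. We use only the standard perturbation bound

$$\|f\|\le K\|e\|^{1/m}, \tag{3.1}$$

where $m$ is the order of the largest Jordan block of $A(c^*)$.

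**Theorem 1.** Let $c^*$ be an isolated solution in $\mathbb C^n$.

(a) Each of (C) and (B) holds if and only if $X$ extends analytically to a neighborhood of $c^*$.

(b) In that case $N=(I-\Omega)e+O(\|e\|^2)$, where $\Omega$ is diagonalizable and has rational eigenvalues in $(0,m]$. In particular, if $A(c^*)$ is diagonalizable, every well defined sequence of iterates starting near $c^*$ converges to it at least linearly.

(c) Property (Q) holds if and only if (C) holds and $K^{-1}\|e\|\le\|f\|\le K\|e\|$ near $c^*$.

**Proof:** The origin is an isolated zero of $g$. Hence it has arbitrarily small connected neighborhoods $U$ that $g$ maps properly onto a polydisc $\Pi$ centered at $0$. The fibers have bounded cardinality and $g^{-1}(0)=\{0\}$ (see Chirka (1989)). The nonsimple points form the set $g^{-1}(\mathcal D)$, where $\mathcal D$ is the hypersurface of power sums for which some cluster contains a repeated value. This hypersurface is invariant under the flow $y\mapsto\exp(tE)y$ of the vector field $Ey$.

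(a) By (2.4), it suffices to derive the extension from (C). Let $S=\{\Delta=0\}$. Since $g$ is finite and proper, $g(S)$ and $g^{-1}(g(S))$ are hypersurfaces, if not empty. Outside an analytic set of codimension at least two in $U$, each point $a\in S$ has the following properties: $g^{-1}(g(S))$ is smooth and equal to $S$ near $a$; $g(S)$ is smooth at $g(a)$; and $g:S\to g(S)$ is locally invertible at $a$.

Take coordinates $(\sigma,z)$ at $g(a)$ in which $g(S)=\{\sigma=0\}$. The function $\sigma\circ g$ vanishes exactly on $S$, so it equals $x^r$ for a suitable local equation $x$ of $S$. In the coordinates $(x,z\circ g)$ the map becomes
$$g(x,z)=(x^r,z),\qquad r\ge2.$$

We claim that the field $Ey$ is tangent to $g(S)$ near $g(a)$. If simple points are dense in $S$ near $a$, then (C) and (2.2) place $Eg$ in the range of $Dg$ at these points. That range is the tangent space of $g(S)$, and the claim follows by continuity. Otherwise $g(S)$ is locally contained in $\mathcal D$, and the claim follows from the invariance of $\mathcal D$.

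The field $Ey$ therefore has components $(\sigma\beta,\gamma)$, with $\beta$ and $\gamma$ analytic. By (2.3), $X$ has components $(x(\beta\circ g)/r,\ \gamma\circ g)$, which are analytic at $a$. Analytic functions extend across analytic sets of codimension two, so $X$ extends to $U$.

(b) Let $\varphi_t$ be the complex flow of $X$. By (2.3),

$$g(\varphi_t(e))=\exp(tE)\,g(e). \tag{3.2}$$

The trajectory through $0$ stays in $g^{-1}(0)$, so $X(0)=0$. Put $\Omega=DX(0)$.

For imaginary $t$ the right side of (3.2) stays in a compact subset of $\Pi$. By properness, $\varphi_t$ is then defined on all of $U$. The map $\varphi_{2\pi i}$ permutes each fiber of $g$, so some power of it is the identity. Thus $\varphi_{iT}$ is the identity for some $T=2\pi M$, with $M$ a positive integer. Hence $\exp(iT\Omega)=I$, and $\Omega$ is diagonalizable with rational eigenvalues.

We now use the averaging device of Cartan and Bochner. The map
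$$\Phi(e)=\frac1T\int_0^T\exp(-it\Omega)\,\varphi_{it}(e)\,dt$$
satisfies $D\Phi(0)=I$ and $\Phi\circ\varphi_{it}=\exp(it\Omega)\Phi$. Therefore $D\Phi\,X=\Omega\Phi$.

Let $\xi$ be a small eigenvector of $\Omega$ with eigenvalue $w$. For real $t$ with $wt\le0$, the curve $e(t)=\Phi^{-1}(\exp(wt)\xi)$ is a trajectory of $X$. By (3.2),
$$\|f(e(t))\|=\exp(t)\,\|f(e(0))\|\ne0.$$
This excludes $w=0$. Letting $t\to+\infty$ excludes $w<0$. Letting $t\to-\infty$, we find that along this curve

$$K^{-1}\|e\|^{1/w}\le\|f\|\le K\|e\|^{1/w}. \tag{3.3}$$

Comparison with (3.1) gives $w\le m$. If $m=1$, the spectral radius of $I-\Omega$ is less than one, and local convergence follows.

(c) By (2.4), (a) and (b), property (Q) is equivalent to (C) together with $\Omega=I$. If $\Omega=I$, then $\|f\|$ is positively homogeneous of degree one in the coordinates $\Phi$. It is continuous and vanishes only at $0$, so the two-sided bound holds. Conversely, that bound and (3.3) force every $w$ to equal one. □

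## 4. Quadratic Convergence of Method I when the matrices are real and symmetric

We return to real symmetric matrices. Consistency is now assumed only at real points, and $c^*$ need not be isolated among the complex solutions, so a different argument is required.

Let the columns of $U_j$ be an orthonormal basis of the eigenspace of $A(c^*)$ for $\theta_j$. The *first order data* are the linear maps
$$L_j(u)=U_j^T(u_1A_1+\cdots+u_nA_n)U_j,\qquad j=1,\ldots,p.$$
Define

$$g^0_{jk}(u)=\frac1k\operatorname{tr}L_j(u)^k,\qquad \Delta_0=\det Dg^0,\qquad s=\sum_j\frac{m_j(m_j-1)}2. \tag{4.1}$$

Then $\Delta_0$ is a form of degree $s$, possibly zero. For a power series $h$, let $\operatorname{in}h$ be its nonzero homogeneous part of lowest degree, and let $\operatorname{ord}h$ be that degree.

The first lemma collects known facts of perturbation theory.

**Lemma 1.** We have $g_{jk}=g^0_{jk}+O(\|e\|^{k+1})$, and (1.3) holds at simple points.

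**Proof:** The columns of $\tilde U_j=P_jU_j(U_j^TP_jU_j)^{-1/2}$ form an analytic orthonormal basis of the range of $P_j$. The symmetric matrix $M_j=\tilde U_j^T(A(c)-\theta_jI)\tilde U_j$ has the eigenvalues $f_i$, $i\in I_j$. Since $(A(c^*)-\theta_jI)U_j=0$, we have $M_j(e)=L_j(e)+O(\|e\|^2)$. This proves the first statement. If $y$ is a unit eigenvector of $M_j(e)$ for $f_i$, then
$$(Je-f)_i=y^T\big(DM_j(e)e-M_j(e)\big)y=O(\|e\|^2).\qquad\square$$

It follows that $\Delta=\Delta_0+O(\|e\|^{s+1})$. The entries of $J$ have the form $q^TA_iq$ with $\|q\|=1$, so they are bounded. Passing to the limit along a ray in $\Delta=\det V\det J$, we see that $\Delta_0(u)\ne0$ exactly when each $L_j(u)$ has distinct eigenvalues and $J_u(0)$ is nonsingular. The condition $\Delta_0\not\equiv0$ asks for one such direction.

Suppose that $\Delta_0\not\equiv0$. We call a real irreducible factor of $\Delta_0$ *exceptional* if $\nabla\Delta_0$ vanishes at all real zeros of that factor. Repeated factors and factors that do not change sign are of this kind. An *exceptional direction* is a real unit vector at which an exceptional factor vanishes.

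Next we need a special case of the real analytic Nullstellensatz. Recall that the ring $\mathbb R\{e\}$ of convergent power series has unique factorization.

**Lemma 2.** Let $\delta$ be irreducible in $\mathbb R\{e\}$, and suppose that $\operatorname{in}\delta$ has a real zero $u$ at which its gradient is nonzero. If $h\in\mathbb R\{e\}$ vanishes at all real zeros of $\delta$ near $0$, then $\delta$ divides $h$.

**Proof:** Choose $v$ with $(\operatorname{in}\delta)(v)\ne0$ and $v^T\nabla(\operatorname{in}\delta)(u)\ne0$. Take linear coordinates $(e',e_n)$ with $v$ as the last axis. By the Weierstrass preparation theorem we may suppose that $\delta$ is a Weierstrass polynomial in $e_n$. It is irreducible over the field of fractions of $\mathbb R\{e'\}$.

Write $h=a\delta+b$, where $b$ is a polynomial in $e_n$ of lower degree. If $b\ne0$, the resultant $\rho(e')$ of $\delta$ and $b$ is a nonzero series. Fix a small $\eta>0$ for which $\operatorname{in}\delta$ has opposite signs at $u\pm\eta v$. For small $t>0$, $\delta$ has opposite signs at $t(u\pm\eta v)$. Thus $\delta(e',\cdot)$ has a small real zero for all $e'$ in an open set near $tu'$. At this zero $b$ vanishes too. Hence $\rho$ vanishes on an open set, a contradiction. □

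We can now state the main result.

**Theorem 2.** Let the $A_i$ be real and symmetric, let $c^*$ be a solution, and suppose that there are regular points arbitrarily near $c^*$.

(a) If (Q) holds, then (C) holds and $\Delta_0\not\equiv0$.

(b) Suppose that (C) holds and $\Delta_0\not\equiv0$. If there are exceptional directions, suppose also that $J^{-1}$ is bounded at the regular points near $c^*$ for which $e/\|e\|$ lies in some fixed neighborhood of those directions. Then (Q) holds.

(c) Suppose that $\Delta_0$ is nonzero and has no exceptional factor. Then (C), (B) and (Q) are equivalent to each other and to the following property:

**(H)** There is an analytic map $\Phi(e)=e+O(\|e\|^2)$ such that, for each $j$, the numbers $f_i$, $i\in I_j$, are the eigenvalues of $L_j(\Phi(e))$.

**Proof:** Consider the analytic vector function
$$W=\operatorname{adj}(Dg)\,(Dg\,e-Eg).$$
By (2.3),

$$W=\Delta N\quad\text{at regular points.} \tag{4.2}$$

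(a) Property (C) follows from (2.4). By (Q) and density, $\|W\|\le K|\Delta|\,\|e\|^2$ near $0$. Hence every component of $W$ has order at least $\operatorname{ord}\Delta+2$.

Suppose that $\Delta_0\equiv0$. By the Jacobian criterion the polynomials $g^0_{jk}$ are algebraically dependent, so $P(g^0)\equiv0$ for some real polynomial $P\ne0$. Give the variable with index $(j,k)$ the weight $k$. We may take $P$ to be weighted homogeneous, of degree $w$ say.

The series $h=P(g)$ is nonzero, since $g$ is open near regular points. By Lemma 1 its order $\nu$ exceeds $w$. Euler's identity and (2.3) give $Dh\,X=wh$, and therefore
$$\Delta\,(Dh\,e-wh)=Dh\,W.$$
The lowest part of $Dh\,e-wh$ is $(\nu-w)\operatorname{in}h$. So the left side has order exactly $\operatorname{ord}\Delta+\nu$, whereas the right side has order at least $\operatorname{ord}\Delta+\nu+1$. This contradiction proves (a).

(b) We first bound the order of $W$. Row $(j,k)$ of $Dg$ has order at least $k-1$. By Lemma 1 and Euler's identity, entry $(j,k)$ of $Dg\,e-Eg$ has order at least $k+1$. Cramer's rule then gives

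$$\operatorname{ord}W_i\ge s+2=\operatorname{ord}\Delta+2,\qquad i=1,\ldots,n. \tag{4.3}$$

Next we show that $W$ vanishes at every real zero of $\Delta$ near $0$. At simple points, (2.2) gives
$$W=\det V\,\operatorname{adj}(J)\,(Je-f).$$
If $\Delta=0$ at such a point, then $\operatorname{adj}(J)J=0$. By (C), $Je-f$ lies in the range of $J$, so $W=0$. The same formula gives $\|W\|\le K|\det V|$ at simple points. By continuity, $W$ also vanishes at every nonsimple point.

Now factor $\Delta$ into irreducibles in $\mathbb R\{e\}$. The lowest parts of the factors multiply to $\Delta_0$, up to a constant. Call a factor $\delta$ *good* if $\operatorname{in}\delta$ has a real zero $u$ with $\nabla\Delta_0(u)\ne0$. By the product rule, a good factor occurs only once and satisfies $\nabla(\operatorname{in}\delta)(u)\ne0$. By Lemma 2 it divides every component of $W$.

Write $\Delta=\Delta_1\Delta_2$, where $\Delta_1$ is the product of the good factors. Then $\tilde W=W/\Delta_1$ is analytic, and (4.2) and (4.3) give

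$$N=\tilde W/\Delta_2,\qquad \operatorname{ord}\tilde W_i\ge\operatorname{ord}\Delta_2+2. \tag{4.4}$$

Every irreducible factor of $\operatorname{in}\Delta_2$ is exceptional. Hence $|\operatorname{in}\Delta_2|$ has a positive lower bound on the part of the unit sphere outside the given neighborhood of the exceptional directions. For small $e$ with direction in that part,
$$|\Delta_2(e)|\ge K^{-1}\|e\|^{\operatorname{ord}\Delta_2},$$
and (4.4) yields $\|N\|\le K\|e\|^2$. At the remaining regular points $J^{-1}$ is bounded, and the same estimate follows from $N=J^{-1}(Je-f)$ and Lemma 1.

(c) By (2.4), it suffices to show that (C) implies (H) and that (H) implies (Q).

Assume (C). There is no exceptional factor, so $\Delta_2(0)\ne0$. By (4.4), $X=e+O(\|e\|^2)$ is analytic. Poincaré's linearization theorem applies to any analytic vector field whose linear part is the identity (see Arnold (1983)). It gives a unique analytic $\Phi=e+O(\|e\|^2)$ with $D\Phi\,X=\Phi$, and by uniqueness $\Phi$ is real.

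By (2.3), the map $\gamma=g\circ\Phi^{-1}$ satisfies $D\gamma(\xi)\xi=E\gamma(\xi)$. So $\gamma_{jk}$ is homogeneous of degree $k$, and by Lemma 1 it equals $g^0_{jk}$. The identity $g=g^0\circ\Phi$ is (H).

Conversely, if $g=g^0\circ\Phi$, then $(D\Phi)^{-1}\Phi$ solves (2.3) by Euler's identity. It therefore equals $X$ at regular points, and (Q) follows. □

Condition (1.4) implies the hypotheses of (b). It gives (C) and the bound on $J^{-1}$ directly, and it gives $\Delta_0\not\equiv0$ by Lemma 1 and (a).

When (H) holds, Method I coincides with the ordinary Newton method for the smooth nonsingular system $\Phi=0$. At a simple point with singular $J$, the Newton step for $\Phi$ is one of the solutions of $Jd=-f$.

We show next that the hypothesis of (c) holds for almost all first order data. The case $p=1$ needs no discussion, since then $f$ is homogeneous in $e$ and $N=0$.

We use Bertini's theorem in the following form (Jouanolou (1983), Theorem 6.3). If a morphism from a reduced irreducible complex variety to a projective space has dense image, then the inverse image of a generic linear subspace of positive dimension is reduced and irreducible.

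**Theorem 3.** Fix multiplicities $m_1,\ldots,m_p$ with $p\ge2$ and $s\ge1$. For all $L=(L_1,\ldots,L_p)$ outside a proper algebraic set, $\Delta_0$ is nonzero and has no exceptional factor. For every problem with such first order data, (Q) is equivalent to (C).

**Proof:** Suppose that $L$ is real and $\Delta_0\not\equiv0$. Then $L$ is injective, so $g^0:\mathbb R^n\to\mathbb R^n$ is proper. It is not onto, since $g^0_{j2}\ge0$ when $m_j\ge2$, and so its degree is zero. Its image contains a regular value. Hence $\Delta_0$ takes both signs.

An irreducible real polynomial that changes sign has a real zero with nonzero gradient (Bochnak, Coste and Roy (1998), Theorem 4.5.1). It is therefore enough to prove that $\Delta_0$ is irreducible over $\mathbb C$ for generic $L$. The zero and reducible forms of degree $s$ make up an algebraic set, so one complex example suffices. For $s=1$, take any invertible $L$ with values in the diagonal matrices. Assume now that $s\ge2$.

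Let $\mathcal S$ be the space of tuples $S=(S_1,\ldots,S_p)$ of complex symmetric matrices of orders $m_j$ and trace zero. Equip it with the nondegenerate form $\langle S,T\rangle=\sum_j\operatorname{tr}S_jT_j$. Its dimension is $s+q$, where $q=n-p\ge2$.

Let $Y_1(S),\ldots,Y_q(S)\in\mathcal S$ be the trace-free parts of the powers $S_j^k$, $1\le k<m_j$, each placed in its own block. For $T^1,\ldots,T^q\in\mathcal S$ define the form of degree $s$
$$\Theta(S)=\det\big(\langle Y_a(S),T^b\rangle\big)_{a,b=1}^q.$$

*Step 1: $\Theta$ is irreducible for generic $T^1,\ldots,T^q$.* The $Y_a(S)$ are dependent exactly when some $S_j$ is derogatory. Such $S$ form a closed cone. Consider the plane spanned by a tuple of diagonal matrices with distinct entries and a tuple of unreduced tridiagonal matrices. It meets the cone only at $0$, so the cone has codimension at least two.

For $S$ outside the cone, the $q\times(q-1)$ matrix $(\langle Y_a(S),T^b\rangle)_{b<q}$ is rank deficient on a set of $(T^1,\ldots,T^{q-1})$ of codimension two. By counting dimensions, for generic $T^1,\ldots,T^{q-1}$ the set $Z$ of those $S$ that lie in the cone or give deficient rank has codimension at least two.

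Let $F$ be the orthogonal complement of $T^1,\ldots,T^{q-1}$; it has dimension $s+1$. Expansion by the last column gives $\Theta(S)=\langle Y(S),T^q\rangle$, with $Y$ polynomial in $S$. For $S\notin Z$, the vector $Y(S)$ spans the line $F\cap\operatorname{span}\{Y_a(S)\}$. Since $S$ lies in the span of the $Y_a(S)$, this line is $\mathbb CS$ whenever $S\in F\setminus Z$.

We can arrange that $F\not\subset Z$. Take a real diagonal $S$ with distinct entries in each block, and let $T^1,\ldots,T^{q-1}$ be a basis of the diagonal elements of $\mathcal S$ orthogonal to it. Then $S\in F\setminus Z$, and $F\setminus Z$ stays nonempty under a small generic perturbation of the $T^b$.

The map $S\mapsto[Y(S)]$ from $\mathcal S\setminus Z$ to $\mathbb P(F)=\mathbb P^s$ now has dense image. By Bertini's theorem, $\Theta=0$ defines a reduced irreducible hypersurface in $\mathcal S\setminus Z$ for generic $T^q$. Since $Z$ contains no hypersurface, $\Theta$ is irreducible.

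*Step 2: restriction to a subspace.* Let $\mathcal T$ be the span of $T^1,\ldots,T^q$. For a generic choice $\Theta$ is not identically zero on $\mathcal T$, since this is so for a basis of the diagonal elements. Then $\Theta$ is nonconstant on every coset of $\mathcal T$, and so has a zero there. Thus the projection
$$\{\Theta=0\}\setminus\mathcal T\longrightarrow\mathbb P(\mathcal S/\mathcal T)=\mathbb P^{s-1}$$
is onto. Apply Bertini's theorem to a generic line, which is the whole space if $s=2$. We obtain $R^1,R^2$ such that $\Theta$ is irreducible on $\mathcal T+\operatorname{span}(R^1,R^2)$. Here we have used that $\mathcal T$ has codimension two in this subspace.

*Step 3: the example.* Put $R^j=0$ for $j>2$, and set
$$S(u)=\sum_{b=1}^q u_bT^b+\sum_{j=1}^p u_{q+j}R^j,\qquad L_j(u)=S_j(u)+u_{q+j}I.$$
Row $(j,k)$ of $Dg^0(u)$ is the functional $v\mapsto\operatorname{tr}(L_j(u)^{k-1}L_j(v))$. Row operations replace the powers of $L_j(u)$ by those of $S_j(u)$. The rows with $k=1$ are $v\mapsto m_jv_{q+j}$. Hence
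$$\Delta_0(u)=\pm m_1\cdots m_p\,\Theta(S(u)),$$
which is irreducible by Step 2.

Finally, $\Delta_0\not\equiv0$ provides regular points arbitrarily near $c^*$, so the last assertion follows from Theorem 2(c). □

For a single double eigenvalue the criterion can be made explicit. Here $s=1$, and a nonzero $\Delta_0$ is linear and has no exceptional factor. Let $z=(g_{11},\ldots,g_{p1})$, which has $n-1$ components, and let $\sigma$ be the squared difference of the two close eigenvalues.

If $\Delta_0\not\equiv0$, then $Dz(0)$ has full rank. In coordinates $(x,z)$, the derivative $\partial\sigma/\partial x$ has a nonzero linear part. The Hessian of $\sigma$ at $0$ is positive semidefinite, so $\partial^2\sigma/\partial x^2>0$ there. By the Morse lemma with parameters we can choose $x$ so that
$$\sigma=x^2+\psi(z).$$
Thus $\psi(z)$ is the least squared gap attainable near $c^*$ for given $z$.

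**Corollary.** Under the assumptions of Theorem 2, let $s=1$. Then (Q) holds if and only if $\Delta_0\not\equiv0$ and $\psi$ is a quadratic form, possibly zero.

**Proof:** By Theorem 2(a) we may assume that $\Delta_0\not\equiv0$. From $JX=f$ we get $Dz\,X=z$ and $D\sigma\,X=2\sigma$. So the $x$-component of $X$ is
$$x+\frac{2\psi(z)-D\psi(z)z}{2x}.$$
This is bounded exactly when $D\psi(z)z\equiv2\psi(z)$, that is, when $\psi$ is a quadratic form. Apply Theorem 2(c). □

By comparison, (1.4) forces $\psi\equiv0$, since a point with $x=0$ and $\psi(z)>0$ is simple but not regular. The Corollary also shows that (C) remains a strong restriction on the problem. By Theorem 2(a), no result with conclusion (Q) can avoid it. When (C) fails, individual sequences of iterates may of course still converge. We do not know whether the hypothesis on exceptional directions in Theorem 2(b) can be removed.

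## 5. Examples

In the first example the method converges quadratically although (1.2) and (1.4) fail. In the second, (1.2) holds and (Q) fails.

**Example 1 (Bordered matrices).** Let $d_1,\ldots,d_{n-1}$ be distinct real numbers, let $b=(c_1,\ldots,c_{n-1})^T$, and put
$$A(c)=\begin{bmatrix}\operatorname{diag}(d_i)&b\\ b^T&c_n\end{bmatrix}.$$
The characteristic polynomial gives the classical relations (see Boley and Golub (1987))

$$c_i^2=-\frac{\prod_j(d_i-\lambda_j)}{\prod_{k\ne i}(d_i-d_k)}\quad(i<n),\qquad c_n=\sum_j\lambda_j-\sum_kd_k. \tag{5.1}$$

They hold for complex $c$, so every solution is isolated. The spectrum is even in $c_i$ for $i<n$. Hence column $i$ of $J$ vanishes at simple points with $c_i=0$, and regular points have $c_i\ne0$.

Differentiating (5.1) in the direction $X$ gives
$$X_i=\frac{c_i}2\sum_j\frac{\lambda_j-\lambda_j^*}{\lambda_j-d_i}\quad(i<n),\qquad X_n=\sum_jf_j.$$
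The quotients with $\lambda_j^*=d_i$ equal one, and the others tend to zero. So (B) holds, and by Theorem 1 the method is locally convergent at every real solution.

Suppose further that no $d_i$ occurs exactly once among the $\lambda_j^*$. Then (5.1) gives $\|e\|\le K\|f\|$. Together with (3.1) for $m=1$ and Theorem 1(c), this proves (Q).

On the other hand, let the real matrix $A(c^*)$ have a multiple eigenvalue. By interlacing it equals some $d_i$, and then $c_i^*=0$. Increase $c_n$ alone. The eigenvalues $d_k$ with $c_k^*=0$ stay fixed, while the others are distinct and strictly increasing. Thus the points of this ray close to $c^*$ are simple, and column $i$ of $J$ is zero at all of them. Both (1.2) and (1.4) fail.

**Example 2 (Nonsingularity along rays).** Let $\lambda^*=(0,0,1,5)$, $c^*=(0,0,1,0)$ and
$$A(c)=\begin{bmatrix}c_1&0&c_4&0\\0&c_2&2c_4&0\\c_4&2c_4&c_3&0\\0&0&0&5(c_1+c_2+c_3)+c_4\end{bmatrix}.$$

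For every $u$, the last two rows of $J_u(0)$ are $(0,0,1,0)$ and $(5,5,5,1)$. If $u_1\ne u_2$, the first two are $(1,0,0,0)$ and $(0,1,0,0)$, in some order. If $u_1=u_2$, then $(2,-1,0,0)^T/\sqrt5$ is an eigenvector along the whole ray. We include it in the analytic basis; there is a choice only when $u_4=0$. The first two rows are then $(\frac45,\frac15,0,0)$ and $(\frac15,\frac45,0,0)$. So (1.2) holds.

Start from $c^0=(x,0,1,t)$, where $x=\tau t^2$, $-4\le\tau\le-2$ and $t>0$ is small. This point is simple. Let $B_0$ and $B_1$ be the leading $3\times3$ blocks of $A(c^0)$ and $A(c^1)$. The largest eigenvalue $\rho$ of $B_0$ satisfies

$$\rho-1=\frac{t^2}{\rho-x}+\frac{4t^2}{\rho}. \tag{5.2}$$

The Newton equations are $q_i^TA(c^1)q_i=\lambda_i^*$, where the $q_i$ are unit eigenvectors of $A(c^0)$. The first three are equivalent to
$$\operatorname{tr}(B_0^kB_1)=\rho^k,\qquad k=0,1,2.$$
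The case $k=0$ and the fourth equation give $c^1=(a,b,1-a-b,0)$. Using (5.2), the other two become
$$(1-x)a+b=1-\rho,\qquad \big(\tau(1-x)+4\big)a+b=-\frac{x}{\rho-x}.$$
Subtracting, we obtain
$$\big(\tau+3+O(t^2)\big)\,a=(5-\tau)t^2+O(t^4).$$

The right side is positive, and the coefficient of $a$ changes sign on $[-4,-2]$. As $\tau$ decreases from $-2$ to the largest zero of this coefficient, $c^0$ stays regular and $a$ passes continuously from $O(t^2)$ to $+\infty$. Hence (B) and (Q) fail in every neighborhood of $c^*$.

Choose $\tau$ so that $a=2$. Then $c^1=(2,-2,1,0)+O(t^2)$ is regular and $A(c^1)$ is diagonal. The next iterate is exactly $(1,0,0,0)$, which is a different solution, and the method stops there. Thus under (1.2) there can be starting points arbitrarily near $c^*$ from which Method I uses only nonsingular Jacobians and does not reach $c^*$. The difficulty in the argument along rays is that $J(c^*+\alpha u)$ need not tend to $J_u(0)$ uniformly in $u$.
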